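\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{ML$^2$S on a Line: The Cost of SINR Precision in Minimum Length Link Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimum Length Link Scheduling (ML$^2$S) under the physical interference model with linear power is NP-hard by a reduction from Partition. That reduction needs the SINR threshold to be enforced with exponential precision. We ask how hard the problem is if the threshold may be missed by a factor $1-\eps$. We answer this for $n$ links on a line, with fixed physical parameters, bounded link lengths and a minimum distance between nodes. With this tolerance, a schedule no longer than the exact optimum can be found in time $n2^{O(\log^3(1/\eps))}$, and a linear program of the same size handles fractional demands. For suitable constant bounds on lengths and distances, we show that the exponent $3$ is intrinsic. There are networks with at most $1/\eps$ links for which every linear program that describes the capacity region within tolerance $\eps$ has $2^{\Omega(\log^3(1/\eps))}$ inequalities. Moreover, two-slot scheduling with tolerance $1/n$ is complete for nondeterministic polynomial time with $O(\log^3 n)$ space. No complexity hypothesis is used.
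\end{abstract}

\section{Introduction}

Link scheduling divides the links of a wireless network among as few time-slots as possible. Under the physical interference model, a link succeeds when its Signal to Interference-plus-Noise Ratio (SINR) reaches a threshold $\sigma$. Every active sender enters this ratio, however distant it is.

Xu, Cao and Li \cite{xcl} study this problem, which they call ML$^2$S, and its fractional version FML$^2$S. In their linear power setting a link $l$ transmits with power $c\|l\|^\beta$, and the physical constants bound the ratio between the longest link and the smallest node distance. They give constant approximations for both problems. For arbitrary powers they describe an integer program with exponentially many cover inequalities. They also reduce Partition to two-slot scheduling, using a network in which all but two nodes lie on a line.

Partition has a pseudo-polynomial algorithm, so that reduction says nothing once the threshold is allowed a relative error $\eps=1/\mathrm{poly}(n)$. This suggests a question: \emph{how does the difficulty of scheduling on a line depend on the precision $\eps$?} On a line of bounded density, a graph-based model of bounded range can be solved in linear time, so any difficulty comes from the tail of the path-loss function. For path-loss exponent $\kappa$, cutting off the tail gives a dynamic program with $2^{O(\eps^{-1/(\kappa-1)})}$ states per node. The analogy with Partition suggests that $\mathrm{poly}(1/\eps)$ might suffice.

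We show that the answer lies strictly between these two. Our results concern links on a line with fixed physical parameters, node distances at least a constant $r$, and lengths at most a constant $R$. The algorithms work for all $r$ and all $R$ below the transmission range. The hardness results hold for suitable $r$ and $R$.

\textbf{Algorithms:} In time $n2^{O(\log^3(1/\eps))}$ we find a schedule with SINR at least $(1-\eps)\sigma$ that is no longer than the optimum for threshold $\sigma$. A linear program of this size does the same for FML$^2$S (Theorem~\ref{thm:alg}).

\textbf{Linear Programs:} This size is optimal up to the constant in the exponent. Describing the capacity region within tolerance $\eps$ can require $2^{\Omega(\log^3(1/\eps))}$ inequalities, whatever auxiliary variables are used (Theorem~\ref{thm:lp}).

\textbf{Complexity:} For $\eps=1/n$, two-slot scheduling is complete for nondeterministic computation in polynomial time and $O(\log^3 n)$ space (Theorem~\ref{thm:nsc}).

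The exponent $3$ measures the information that interference can carry past a point. With $b=\log(1/\eps)$, there are $\Theta(b)$ relevant distance scales, each scale supports $\Theta(b)$ independent channels, and each channel carries $\Theta(b)$ bits. The upper bound follows from a known approximation by sums of exponentials. Our main contribution is a network of short links that uses all these channels at once.

Section~\ref{sec:model} gives the model and Section~\ref{sec:alg} the algorithms. Sections~\ref{sec:sys} and~\ref{sec:links} encode Boolean formulas in networks, and Section~\ref{sec:cons} derives the hardness results. Section~\ref{sec:review} discusses earlier work and Section~\ref{sec:end} concludes. Three analytic lemmas are proved in the appendix.

\section{Network Model}\label{sec:model}

We fix rational physical parameters $\kappa>2$, $0<\beta\le\kappa$, $\sigma>1$ and $c,\eta,\xi>0$, where $\xi$ is the noise. If $\beta=\kappa$ we assume $\sigma\xi<c\eta$. A link $l$ delivers power $c\eta\|l\|^\beta x^{-\kappa}$ at distance $x$ from its sender. Logarithms are binary.

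Let $0<r\le R$ be constants with $R^{\kappa-\beta}<c\eta/(\sigma\xi)$, as in \cite{xcl}. An \emph{$(r,R)$-line network} is a set $A$ of $n$ distinct links of length at most $R$, whose nodes lie on a line at pairwise distances at least $r$. The nodes are listed in order with binary coordinates. Running times exclude reading the input. Links may share nodes, and a node that sends causes infinite interference to itself.

A set $I\subseteq A$ is \emph{$\eps$-independent} if each of its links has SINR at least $(1-\eps)\sigma$ when exactly $I$ transmits. For $\eps=0$ it is \emph{independent}. ML$^2$S asks for a partition of $A$ into the fewest independent sets. Given demands $d\in\mathbb R_+^A$, FML$^2$S asks for independent sets $I_j$ and durations $\gamma_j\ge0$ with $\sum_j\gamma_j\one_{I_j}=d$ and minimum length $\sum_j\gamma_j$. A schedule is \emph{$\eps$-tolerant} if its sets are only required to be $\eps$-independent.

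Let $\mathcal C_\eps$ be the convex hull of the vectors $\one_I$ of the $\eps$-independent sets. Then $\mathcal C_0$ is the \emph{capacity region}. A polyhedron has an \emph{LP of size $S$} if it is an affine image of a polyhedron defined by $S$ inequalities and any number of equations.

\textbf{Complexity of the tolerant problem:} Let $\mathrm{NSC}^3$ be the class of languages accepted by nondeterministic Turing machines in polynomial time and, simultaneously, $O(\log^3 n)$ work space. The problem \textsc{Two-Slot} asks to distinguish $(r,R)$-line networks that have a two-slot schedule from those that have no $(1/n)$-tolerant two-slot schedule.

\begin{theorem}\label{thm:nsc}
For all $r,R$ as above, some language in $\mathrm{NSC}^3$ separates the two cases of \textsc{Two-Slot}. For suitable $r,R$, depending only on the physical parameters, every language in $\mathrm{NSC}^3$ reduces to \textsc{Two-Slot} in polynomial time. The negative instances produced do not even have a $(1/n)$-tolerant fractional schedule of length at most $2+2/n$ for unit demands.
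\end{theorem}

The proof is in Section~\ref{sec:cons}.

\section{Scheduling with a Tolerance}\label{sec:alg}

Scale lengths so that $r=1$, and let $x_1<x_2<\cdots$ be the nodes. A link \emph{covers} the nodes of the closed segment between its ends. Each node is covered by $O(1)$ links. For $I\subseteq A$, let $P_i=O(1)$ be $\eta$ times the power that $I$ emits at $x_i$. The power that reaches $x_i$ from other nodes is $Q_i=\sum_{j\ne i}P_j|x_i-x_j|^{-\kappa}$. Put
\[
Q_i^-(t)=\sum_{j<i}P_je^{-t(x_i-x_j)},\quad
Q_i^+(t)=\sum_{j>i}P_je^{-t(x_j-x_i)}.
\]

\begin{lemma}\label{lem:exp}
Let $0<\delta<1/3$, $b=\ln(1/\delta)$, $t_q=e^{q/b}$ and $w_q=t_q^\kappa/(b\,\Gamma(\kappa))$ for $q\in\mathbb Z$. Then
\[
Q_i=\sum_{|q|\le b^2}w_q\bigl(Q_i^-(t_q)+Q_i^+(t_q)\bigr)+O(\delta).
\]
\end{lemma}

The proof is in the appendix.

\begin{lemma}\label{lem:graph}
For $0<\eps\le1/2$ there is a layered graph, with one layer of $2^{O(\log^3(1/\eps))}$ states per node, whose paths from the first layer to the last represent subsets of $A$. Every independent set is represented, and every represented set is $\eps$-independent.
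\end{lemma}

\begin{proof}
We have $Q^-_{i+1}(t)=e^{-t(x_{i+1}-x_i)}(Q_i^-(t)+P_i)$, and symmetrically for $Q^+$. For each $t_q$ with $|q|\le b^2$, evaluate both recurrences by a fixed rule that returns multiples of $\delta^{\kappa+2}$ and errs by $O(\delta^{\kappa+2})$ per step. Since $t_q\ge\delta$, the accumulated error is $O(\delta^{\kappa+2}/(1-e^{-\delta}))=O(\delta^{\kappa+1})$. The weights $w_q$ in use sum to $O(\delta^{-\kappa})$. So Lemma~\ref{lem:exp} gives an estimate $\hat Q_i=Q_i+O(\delta)$. Every link $l$ has signal $S_l=\Omega(1)$, and we choose $\delta=\Theta(\eps)$ so that $|\hat Q_i-Q_i|\le\eps S_l/(2\sigma)$ for all $l$.

A state of layer $i$ lists the chosen links that cover $x_i$, together with the $O(b^2)$ rounded values at $x_i$. Each value is $O(1/\delta)$ and has $O(b)$ bits. The values for $Q^-$ are zero in the first layer, and those for $Q^+$ are zero in the last. Join states of consecutive layers if they agree on the links covering both nodes and obey both rounded recurrences. Paths now correspond bijectively to subsets of $A$.

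Keep a state of layer $i$ only if every chosen link $l$ with receiver $x_i$ satisfies
\[
P_i=0\quad\text{and}\quad \hat Q_i-S_l+\xi\le(1+\eps/2)S_l/\sigma .
\]
Independent sets pass these tests. A set that passes has SINR at least $\sigma/(1+\eps)\ge(1-\eps)\sigma$.
\end{proof}

\begin{theorem}\label{thm:alg}
Let $A$ be an $(r,R)$-line network and let $0<\eps\le1/2$. For some $S=n2^{O(\log^3(1/\eps))}$ the following hold.
\begin{enumerate}
\item An $\eps$-tolerant schedule no longer than the optimum of ML$^2$S can be found in time $S$.
\item Some polytope $\mathcal K$ with $\mathcal C_0\subseteq\mathcal K\subseteq\mathcal C_\eps$ has an LP of size $S$.
\item An $\eps$-tolerant fractional schedule no longer than the optimum of FML$^2$S can be found in time polynomial in $S$ and the input size.
\end{enumerate}
\end{theorem}

\begin{proof}
Every link tolerates interference $\Omega(1)$. If we assign $k$ slots cyclically in the order of the senders, the interference is $O(k^{-\kappa})$ for large $k$. Hence the optimum of ML$^2$S is $O(1)$. For $k=1,2,\dots$, search the $k$-fold product of the layered graph for $k$ paths whose sets partition $A$. This proves 1).

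The unit flows through the layered graph form the convex hull of its paths. Map a flow to the vector whose $l$-th entry is the flow through the states that choose $l$ in the layer of its sender. The image is the polytope of 2). For 3), find a flow of minimum value that is mapped to $d$, and decompose it into paths.
\end{proof}

\section{From Formulas to Linear Systems}\label{sec:sys}

Let $\Phi$ be a 3-CNF formula with $m$ clauses in a given order. A variable is \emph{live} from the first to the last clause that contains it. The \emph{width} $w$ of $\Phi$ is the largest number of variables live at one clause. We will encode $\Phi$ using $O(p)$ bits of precision, where $p=\Theta(w^{1/3}+\log m)$.

We begin with a linear system laid out along the line, in which $O(p^2)$ equations overlap at each point. We then halve the overlap repeatedly by sending numbers through the interference field. In the end every coefficient is produced by the field. Throughout, $p$ is an integer that exceeds a sufficiently large constant.

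\subsection{Multipoles and Arrays}

Let $G(x)=|x|^{-\kappa}$ for real $x\ne0$, continued analytically to $\operatorname{Re}x\ne0$. A \emph{measure} is a finitely supported real function $\mu$ on the line. It acts by $\mu(g)=\sum_y\mu(y)g(y)$ and has norm $\sum_y|\mu(y)|$. The points of its support are its \emph{atoms}.

For $g$ analytic on the complex disc $|y|\le\rho$, let $\|g\|_\rho$ be its maximum modulus there. A linear functional $\lambda$ has \emph{$\rho$-norm} at most $\alpha$ if $|\lambda(g)|\le\alpha\|g\|_\rho$ for all such $g$. All our functionals are real on real polynomials.

Put $B_j=\binom{\kappa+j-1}{j}\ge1$. Then $\sum_jB_j2^{-j}=2^\kappa$ and
\begin{equation}\label{eq:taylor}
G(x-y)=G(x)\sum_{j\ge0}B_j(y/x)^j\qquad(|y|<|x|).
\end{equation}
For $P(t)=\sum_j a_jt^j$, define the \emph{multipole} $\lambda_P(g)=\sum_j a_jg^{(j)}(0)/(j!B_j)$. By \eqref{eq:taylor},
\begin{equation}\label{eq:multi}
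\lambda_P\bigl(G(x-\cdot)\bigr)=G(x)P(1/x).
\end{equation}
By Cauchy's estimate, its $\rho$-norm is at most $\|P\|_1\rho^{-\deg P}$ for $\rho\le1$, where $\|P\|_1=\sum_j|a_j|$. The next two lemmas are proved in the appendix.

\begin{lemma}\label{lem:interp}
Let $\lambda$ have $\rho$-norm at most $\alpha$. On every $K$-term arithmetic progression in $[-\rho,\rho]$ with difference $\rho/(2K)$ there is a measure $\tilde\lambda$ of norm at most $22^K\alpha$ that agrees with $\lambda$ on polynomials of degree less than $K$ and satisfies
\[
|\tilde\lambda(g)-\lambda(g)|\le2^{1-K}\alpha\|g\|_{5\rho}.
\]
\end{lemma}

\begin{lemma}\label{lem:array}
There is a constant $c_1$, depending only on $\kappa$, such that for every integer $L\ge2$ and all large $p$ there are integers $h\ge p/(c_1L)$ and $K\le c_1p\log L$ with the following property. Take any $2h$ progressions in $[0,1/20]$ with $K$ terms and difference $1/(40K)$. There are measures $\mu^a,\nu^a$ $(0\le a<h)$, one on each progression, of norm at most $E=L^{c_1p}$, such that:
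\begin{enumerate}
\item for every integer $i\ne0$, the sum
\[
\sum_{x,y}\mu^a(x)\nu^{a'}(y)G(i+x-y)
\]
is within $2^{-12p}$ of $1$ if $i=L$ and $a=a'$, and within $2^{-12p}$ of $0$ otherwise;
\item each of these measures $\lambda$ satisfies $|\lambda(G(x-\cdot))|\le E|x|^{-7p}$ for real $|x|\ge2$.
\end{enumerate}
\end{lemma}

Thus one array can send $h$ numbers to the array $L$ places further on, almost unheard by the others. We now fix constants. Let $D=\lceil2c_1\log L+\kappa+15\rceil$, and choose $L$ so large that $L\ge4D$. Choose an integer $\Lambda\ge4L$ with $(\Lambda/3)^7\ge2^{\kappa+12}L^{c_1}$. Put $F=2^{(\kappa+4)p}E^2$.

\subsection{Systems}

\begin{definition}
A \emph{system} has rows $e$ and variables $v$. A variable is a \emph{spin}, with values $\pm1$, or a \emph{register}, with integer values in $[-2^p,2^p]$. Some spins are \emph{terminals}. Each row and each variable has a nonempty interval of the form $[x,x')$. On its interval, a row has a measure $\mu_e$, its \emph{probe}, and a variable has a measure $\nu_v$, its \emph{charge}. These measures may be zero, and no two share an atom. The matrix of the system is
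\begin{align*}
M_{ev}&=C_{ev}+\langle\mu_e,\nu_v\rangle,\\
\langle\mu,\nu\rangle&=\textstyle\sum_{x,y}\mu(x)\nu(y)G(x-y),
\end{align*}
where the \emph{wired coefficient} $C_{ev}$ is zero whenever the intervals of $e$ and $v$ are disjoint.
\end{definition}

The \emph{width} $W$ of a system is the largest number of its intervals with a common point. Its \emph{mass} is $\max_e\sum_v|C_{ev}|$. It has \emph{resolution} $N\in\mathbb N$ if all endpoints and atoms are multiples of $1/N$ in $(-1,1)$. The \emph{value} of an assignment to the terminals is the minimum of $\min\{1,\|Mz\|_1\}$ over all assignments $z$ that extend it. When we bound a change of value, we mean the change for every assignment to the terminals.

A system is \emph{admissible} if $N\le2^p$, $W\le p^2$, its mass is at most $2^pF$, and all its measures have norm at most $E$. It then has at most $2NW\le2^{2p}$ rows and variables, and
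\begin{equation}\label{eq:F}
\textstyle\sum_{e,v}\langle|\mu_e|,|\nu_v|\rangle\le2^{4p}E^2N^\kappa\le F .
\end{equation}

We first cut all rows and variables into point-like pieces. A \emph{wire} is a row $z_v-z_{v'}$ without a probe. If $v$ and $v'$ sit at points $x<x'$, its \emph{span} is $[x,x')$.

\begin{lemma}\label{lem:split}
Take an admissible system of mass at most $U$, where $F\le U\le2^pF$, and put $N_1=(W^2+1)N$. Changing the value by at most $2^{-6p}$, we can rewrite it in the following form.
\begin{enumerate}
\item There are distinct points, called \emph{events}, which are multiples of $1/N_1$ inside the old intervals. Every variable sits at an event, with at most $2D+1$ at each.
\item Every row is a wire or an \emph{event row}. An event has at most one event row. Its wired coefficients involve only the variables of that event and have absolute sum at most $9U$.
\item The atoms and their weights are unchanged. Each now belongs to an event row or a variable that sits at that atom.
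\item At most $2D+2$ wires end at an event, and at most $DW$ spans contain any point.
\end{enumerate}
\end{lemma}

\begin{proof}
Every atom is an event of the row or variable that owns it. Give each variable one further event in its interval. Give each pair $(e,v)$ with intersecting intervals a common event in the intersection. A cell of the $1/N$ grid receives at most $W^2$ of these new events, so they fit at distinct multiples of $1/N_1$ in its interior.

Replace each variable by one copy at each of its events, and join consecutive copies by wires. A copy at an atom takes over that atom. The first copy of a terminal is the new terminal.

A row $e$ is a sum of terms, one for each of its events. An atom contributes its weight times the field at that point. The event of $(e,v)$ contributes $C_{ev}$ times the copy of $v$ there. Between consecutive events of $e$ introduce a \emph{carry}
\[
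2U\sum_{i=0}^{D-1}2^{-pi}\zeta_i ,
\]
whose registers $\zeta_i$ are stored at both events and joined by $D$ wires. Replace $e$ by one row at each of its events, equal to the term plus the incoming carry minus the outgoing carry. The coefficients of a carry sum to at most $4U$. Properties 1)--4) follow.

Suppose the new rows have total absolute residual less than $1$. Then all wires vanish, since they take integer values. The pieces of $e$ then add up to $(Mz)_e$, so the value has not decreased.

Conversely, fix $z$. By \eqref{eq:F}, every partial sum of terms is at most $2U2^p$ in absolute value. A carry can approximate it within $2U2^{-p(D-1)}\le2^{1-9p}$. There are at most $2^{2p}$ events, so the total residual is at most $\|Mz\|_1+2^{2-7p}$.
\end{proof}

\subsection{Halving the Width}

\begin{lemma}\label{lem:half}
There is a constant $c_2$ with the following property. Take an admissible system of mass at most $U$, where $F\le U\le2^pF/10$, and suppose that $N^*=Np^{c_2}2^{c_2W/p}\le2^p$. Changing the value by at most $2^{-5p}$, we can obtain an admissible system of resolution at most $N^*$, mass at most $10U$, and width at most $W/2+4D+6$.
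\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:split}. Let $X=\lceil DW/L\rceil$ and $J=\lceil X/h\rceil$. Choose $X$ distinct pairs $(j,a)$ with $1\le j\le J$ and $0\le a<h$, and call them \emph{bands}. A \emph{track} is a band together with a residue modulo $L$. There are at least $DW$ tracks. By interval coloring, assign the wires to tracks so that the wires of a track have disjoint spans.

For $0\le j\le J$ put $u_j=\Lambda^{-j}/N_1$. Block $i$ of \emph{level} $j$ is the interval $[(i-\frac12)u_j,(i+\frac12)u_j)$. The row and the variables of an event receive the level-$0$ block centered at that event as their interval.

\emph{Relays.} Consider a wire from $v$ to $v'$ with span $[x,x')$ and band $(j,a)$. For every $i$ in the residue class of its track with $iu_j\in[x,x')$, create a register $y_i$, a \emph{relay}, in block $i$ of level $j$. Replace the wire by the rows
\[
z_v-y_{\rm first},\qquad y_{i-L}-y_i,\qquad y_{\rm last}-z_{v'} .
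\]
The first and last rows receive the level-$0$ blocks of $x$ and $x'$ and have no probe. These blocks contain the centers of the first and last relays, because $Lu_j\le u_0/4$. The \emph{hop row} $y_{i-L}-y_i$ receives the block of $y_i$. Subdividing wires does not change the value. Call the resulting matrix $M^*$.

A point lies in at most $4D+4$ intervals of level $0$, and in at most two intervals of each band. The width is therefore at most $2X+4D+4\le W/2+4D+6$.

\emph{Measures.} In band $(j,a)$, give the hop row in block $i$ the image of $\mu^a$ under $y\mapsto u_j(i+y)$. Give the relay in that block $u_j^\kappa$ times the image of $\nu^a$.

We apply Lemma~\ref{lem:array} at each level, choosing the progressions so that all atoms are distinct. Number the $2X$ pairs formed by a band and a kind of measure (probe or charge) by $\iota=1,\dots,2X$. For pair $\iota$, at level $j$, start the progression at $\iota\Lambda^{j-J}/(40K(2X+1))$. Let $N'=40K(2X+1)\Lambda^JN_1$. In units of $1/N'$, the atoms of pair $\iota$ are congruent to $\iota$ modulo $2X+1$, and the old atoms are congruent to $0$. The new resolution is $N'$. Since $J=O(W/p+1)$, we have $N'\le N^*$ for a suitable $c_2$.

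\emph{Coefficients.} If the intervals of $e$ and $v$ intersect, set $C_{ev}=M^*_{ev}-\langle\mu_e,\nu_v\rangle$, which reproduces $M^*_{ev}$ exactly. Bound \eqref{eq:F} holds for the new measures, so the mass is at most $9U+F\le10U$. For disjoint intervals we compare $\langle\mu_e,\nu_v\rangle$ with $M^*_{ev}$.
\begin{itemize}
\item If both have level $0$, the two numbers are equal.
\item If both have the same level $j\ge1$, they differ by at most $2^{-12p}$, by part 1) of Lemma~\ref{lem:array}.
\item If the levels are $j<j'$, then $M^*_{ev}=0$. The atoms of the level-$j$ object lie within $u_j/20$ of the center of its block. Their distance from the center of the other block is thus at least $\Lambda u_{j'}/3$. By part 2) of Lemma~\ref{lem:array} and $u_{j'}\ge2^{-p}$,
\[
|\langle\mu_e,\nu_v\rangle|\le2^{\kappa p}E^2(\Lambda/3)^{-7p}\le2^{-12p}.
\]
\end{itemize}
There are at most $2^{4p}$ entries, and all variables are bounded by $2^p$. Hence this step changes the value by at most $2^{-7p}$, in addition to the $2^{-6p}$ of Lemma~\ref{lem:split}.
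\end{proof}

Our terminals will be a spin $s_0$ and one spin $s_x$ for each variable $x$ of $\Phi$. They \emph{encode} the assignment in which $x$ is true exactly when $s_x=s_0$. The \emph{ideal value} is $0$ if this assignment satisfies $\Phi$, and $1$ otherwise.

\begin{lemma}\label{lem:const}
Let $p=c_3\lceil w^{1/3}+\log m\rceil$ for a sufficiently large constant integer $c_3$. There is an admissible system of width at most $8D+13$ whose value is within $\lceil2\log p\rceil2^{-5p}$ of the ideal value.
\end{lemma}

\begin{proof}
Color the variables of $\Phi$ with colors $1,\dots,w$, so that variables live at a common clause have different colors. Reserve color $0$ for $s_0$, which we regard as always live. For clause $j$ create a group of spins $s_{j,0},\dots,s_{j,w},t_j,t_j'$. Give all spins disjoint intervals, group after group. All measures are zero.

Clause $j$ has a row whose interval covers its group:
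\[
\pm s_{j,i_1}\pm s_{j,i_2}\pm s_{j,i_3}+t_j+t_j'-s_{j,0}.
\]
The colors and signs are those of its literals, repeated if there are fewer than three. This row vanishes for some $t_j,t_j'$ exactly when some signed literal equals $s_{j,0}$.

Divide the colors into $\lceil(w+1)/p\rceil$ bundles of at most $p$ consecutive colors. For each bundle and each $j<m$, add a row whose interval covers groups $j$ and $j+1$:
\[
\textstyle\sum_i2^{\,i\bmod p}(s_{j,i}-s_{j+1,i}).
\]
Here $i$ runs over the colors of the bundle that hold the same live variable at both clauses. The row vanishes only if every difference does. Take the first copy of each variable as its terminal. All rows are integral, so the value is the ideal one.

This system has resolution $2m(w+3)$, mass at most $2^{p+1}\le F$, and width $W_0\le2w/p+6\le p^2$. Apply Lemma~\ref{lem:half} $\lceil2\log p\rceil$ times. After $i$ rounds the mass is at most $10^iF$ and the width is at most $2^{-i}W_0+8D+12$. The widths sum to $2W_0+O(\log p)$. So the logarithm of the resolution, including the bound $N^*$ of each round, never exceeds
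\[
O(\log m+w/p^2+\log^2p).
\]
This is at most $p$ when $c_3$ is large. Hence the hypotheses of Lemma~\ref{lem:half} hold in every round.
\end{proof}

\subsection{Removing the Last Wires}

\begin{lemma}\label{lem:pure}
For $p$ as in Lemma~\ref{lem:const}, there is a matrix $M$ with at most $2^{2p}$ rows and columns, all of whose variables are spins, whose value is within $2^{-4p}$ of the ideal value, and whose entries are
\[
M_{ev}=\omega_e\,\lambda_v\bigl(G(x_e-y_v-\cdot)\bigr).
\]
Here $2^{-O(p)}\le\omega_e\le2^{O(p)}$, and each $\lambda_v$ has $\rho$-norm $2^{O(p)}$ for a common $\rho=\Theta(1/p)$. The points $x_e$ are $\Omega(1)$ apart, the points $y_v$ are at least $2\rho$ apart, and $|x_e-y_v|\ge1/4$. All these points have absolute value $O(2^p)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:split} to the system of Lemma~\ref{lem:const}. Stretch the line by $N_1$ and multiply the charges by $N_1^\kappa$. The matrix is unchanged and the events are now integers. Subdivide each wire by a new register at every integer that it passes. Write each register as $\frac12s'_0+\sum_{i=1}^{p+1}2^{i-2}s'_i$ with new spins $s'_i$. This expression takes exactly the integer values in $[-2^p,2^p]$.

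Every row and spin now has an integer \emph{site}, $i_e$ or $i_v$. Each of the $O(2^p)$ sites has $O(1)$ rows and $O(p)$ spins. At most one row of site $i$ has a probe. Place that row at $i$, and place the other rows at equally spaced points of $(i,i+\frac14]$. Call the positions of the rows $x_e$. Place the spins at points $y_v\in[i+\frac12,i+\frac34]$ with spacing $2\rho$.

Wired coefficients join only equal or adjacent sites. Hence
\begin{equation}\label{eq:far}
M_{ev}=\omega_eq_vG(x_e-i_v)\quad\text{if }|i_e-i_v|\ge2,
\end{equation}
where $\omega_e$ and $q_v$ are the weights of the probe and the charge, possibly zero. These weights and all entries are $2^{O(p)}$ in absolute value. Negate rows so that $\omega_e\ge0$. Add $2^{-10p}/(1+\max_v|q_v|)$ to each $\omega_e$, and update the entries \eqref{eq:far}. Each changes by at most $2^{-10p}$.

Fix a spin $v$ and move the origin to $y_v$. Its site is then a point $o$ with $|o|\le1$. For an integer $k$, put
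\begin{align*}
f^0(x)&=q_vG(x)\textstyle\sum_{j<k}B_j(o/x)^j,\\
\Delta_e&=M_{ev}/\omega_e-f^0(x_e).
\end{align*}
There is a constant $c_4$, independent of $k$, such that
\begin{equation}\label{eq:delta}
|\Delta_e|\le2^{c_4p}(2/|x_e|)^k\quad\text{for all }e.
\end{equation}
Indeed, if $|x_e|\ge2$, then \eqref{eq:far} applies. So $\Delta_e$ is $q_v$ times a tail of \eqref{eq:taylor}, and $|\Delta_e|\le2^\kappa|q_v|(2/|x_e|)^k$. If $\frac14\le|x_e|<2$, then $|f^0(x_e)|\le8^\kappa|q_v|(2/|x_e|)^k$ and $|M_{ev}/\omega_e|\le2^{O(p)}$.

Call a row \emph{near} if $|x_e|\le\sqrt p$. There are $O(\sqrt p)$ near rows. With $e$ and $e'$ ranging over them, let
\[
f(x)=f^0(x)+\sum_e\Delta_e\frac{G(x)}{G(x_e)}\Bigl(\frac{x_e}{x}\Bigr)^{k}
\prod_{e'\ne e}\frac{1-x_{e'}/x}{1-x_{e'}/x_e}.
\]
Then $f(x_e)=M_{ev}/\omega_e$ at every near row. Each denominator in the product has absolute value $\Omega(1/\sqrt p)$. By \eqref{eq:delta}, the error at any other row is at most
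\[
2^{c_4p}(2/\sqrt p)^kp^{O(\sqrt p)}.
\]
So some $k=O(p/\log p)$ gives $|\omega_ef(x_e)-M_{ev}|\le2^{-10p}$ for all rows.

We have $f(x)=G(x)P(1/x)$ with $\deg P=O(p/\log p)$ and, by \eqref{eq:delta}, $\|P\|_1\le2^{O(p)}$. Thus $\lambda_v=\lambda_P$ has $\rho$-norm $2^{O(p)}$. Replace $M_{ev}$ by $\omega_ef(x_e)$, which has the required form by \eqref{eq:multi}. The steps of this proof change the value by at most $3\cdot2^{-6p}$ in total.
\end{proof}

\section{Realization under Linear Power Control}\label{sec:links}

We now turn the matrix of Lemma~\ref{lem:pure} into a network. A spin becomes a chain of links that must alternate between two slots. A row becomes a receiver that bounds the interference from the chains. Terms $o(1)$ refer to $p\to\infty$.

Scale lengths and powers so that a link of length $\ell$ delivers $\ell^\beta x^{-\kappa}$ at distance $x$. It succeeds when its interference is at most its \emph{budget}
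\[
\varphi(\ell)=\ell^{\beta-\kappa}/\sigma-\xi,
\]
where $\xi$ now denotes the scaled noise. We choose the unit of length so that $\varphi(1)>0$. Define $d_0$ by $(d_0-1)^{-\kappa}=1.1\varphi(1)$.

Choose $\gamma=2^{-O(p)}\le1$ such that each $\gamma\lambda_v$ has $\rho$-norm at most $1$. We will then choose an integer $K'=O(p)$ and after it an integer $Z=2^{O(p)}$, both sufficiently large. Put
\[
T=2K'Zd_0/\rho,\qquad\theta_e=\frac{\gamma T^{-\kappa}}{2\omega_e},\qquad\tau=2^{-3p}.
\]

\textbf{Chains:} Let $o_i=i\rho/(2K'Z)$ for $0\le i<K'Z$. The chain of $v$ has senders at the points $T(y_v+o_i)$, which are $d_0$ apart. The functional $\chi(g)=\sum_i(-1)^ig(o_i)$ has $\rho$-norm at most $2$: pair consecutive terms, and use $|g'|\le2\|g\|_\rho/\rho$ on $[0,\rho/2]$.

The points $o_i$ form $Z$ disjoint $K'$-term progressions with difference $\rho/(2K')$. Apply Lemma~\ref{lem:interp} to $\gamma\lambda_v-\chi$ on each of them, and average the $Z$ measures. This gives weights $t_i$ with $|t_i|\le3\cdot22^{K'}/Z=o(1)$. Let link $i$ point to the right and have power $P_i=1+(-1)^it_i$, that is, length $P_i^{1/\beta}=1+o(1)$. Since $\|G(x_e-y_v-\cdot)\|_{5\rho}\le8^\kappa$,
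\begin{equation}\label{eq:chain}
\sum_i(-1)^iP_iG(x_e-y_v-o_i)=\frac{\gamma M_{ev}}{\omega_e}+O(2^{-K'}).
\end{equation}
We write $l_v$ for link $0$ of this chain.

\textbf{Detectors:} Choose constants $\ell_1,\ell_2,d_1$, with positive budgets and $d_1\ge\ell_1+\ell_2+1$, such that
\begin{equation}\label{eq:det}
\ell_2^\beta d_1^{-\kappa}=\varphi(\ell_1),\qquad
\frac{\ell_1^\beta}{(d_1-\ell_1-\ell_2)^{\kappa}}\le\frac{\varphi(\ell_2)}2 .
\end{equation}
If $\beta=\kappa$, take $\ell_1=1$ and $\ell_2$ large. Then $\varphi$ is a constant less than $1$, so $d_1-\ell_2$ is large. If $\beta<\kappa$, take $\ell_2=1$ and $\ell_1$ slightly below the zero of $\varphi$, so that $d_1$ is large.

For each row $e$, two \emph{detector links} of length $\ell_1$ enter the node $Tx_e$, one from each side. Two \emph{ballast links} of length $\ell_2$ leave the node $Tx_e+d_1$, one to each side. Either ballast link uses up the budget of the detector links.

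\textbf{Full sets:} A \emph{pair} consists of two consecutive links of a chain, the two detector links of a row, or the two ballast links of a row. For small $\eps$, no $\eps$-independent set contains a pair. In a chain, sender $i+1$ gives link $i$ interference $(1.1+o(1))\varphi(1)$. In the other pairs the SINR would be at most $1<(1-\eps)\sigma$.

A set is \emph{full} if it contains exactly one link of every pair. A full set determines spins $s$, with $s_v=1$ exactly when it contains $l_v$.

\textbf{Tuning:} Let $\bar I_e$ be the interference at $Tx_e$ from the chains and the links of other rows, averaged over all full sets. Shorten both ballast links of $e$ equally, so that each delivers $\varphi(\ell_1)-\bar I_e-\theta_e\tau$ at $Tx_e$. We allow any number of \emph{padding links} of unit length, spaced $T$ apart and starting at distance $T^2$ from the rest. Finally, round the coordinates to binary fractions with error at most $T^{-\kappa-1}$.

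\begin{lemma}\label{lem:full}
The parameters can be chosen so that, in every full set, all links other than detector links succeed, and the interference at the active detector link of $e$ is within $\theta_e\tau/4$ of
\[
\varphi(\ell_1)+\theta_e\bigl((Ms)_e-\tau\bigr).
\]
\end{lemma}

\begin{proof}
The senders counted in $\bar I_e$ have bounded density and are $\Omega(T)$ away, so $\bar I_e=O(T^{1-\kappa})$. For large $Z$ we also have $\theta_e\le1/T$. Tuning therefore changes powers by $O(1/T)$.

Different chains, rows and padding links are $\Omega(T/p)$ apart, so they cause one another total interference $o(1)$. A chain link receives from its own chain at most
\[
(1+o(1))\,2\sum_{j\ge1}\bigl(2j(d_0-1)\bigr)^{-\kappa}<0.91\varphi(1),
\]
because $2\sum_j(2j)^{-\kappa}\le\pi^2/12$. Ballast links succeed by \eqref{eq:det}, and padding links receive interference $o(1)$.

Link $i$ of chain $v$ has activity indicator $(1+(-1)^is_v)/2$. By \eqref{eq:chain}, the interference from all chains at $Tx_e$ exceeds its average by
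\[
\theta_e(Ms)_e+O(2^{2p-K'}T^{-\kappa}).
\]
The choice of a detector link in another row moves a sender by $O(1)$, and the tuning of that row changes a power by $O(1/T)$. Rows are $\Omega(T)$ apart, so these effects total $O(T^{-\kappa-1})$. The choice of a ballast link has no effect. Padding contributes $O(T^{1-2\kappa})$ and rounding contributes $O(T^{-\kappa-1})$.

Adding the ballast of $e$ gives the stated expression with error $O(2^{2p-K'}+1/T)\,T^{-\kappa}$. Since $\theta_e\tau\ge2^{-O(p)}T^{-\kappa}$, this is small enough for suitable $K'=O(p)$ and $Z=2^{O(p)}$.
\end{proof}

Write $l_0$ and $l_x$ for the links $l_v$ of the terminals $s_0$ and $s_x$. A set $I$ \emph{encodes} the assignment in which $x$ is true exactly when $I$ contains both or neither of $l_x$ and $l_0$.

\begin{theorem}\label{thm:embed}
There are constants $r,R$, depending only on the physical parameters, with the following property. From a 3-CNF formula with $m$ clauses and width $w$ one can construct, in time $2^{O(w^{1/3}+\log m)}$, an $(r,R)$-line network $A$ with $n\ge10m$ links. There is a closed half-space $\mathcal H$ containing $\frac12\one_A$ such that, for $\eps=1/n$:
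\begin{enumerate}
\item every satisfying assignment is encoded by both slots of some two-slot schedule, and the vectors of both slots lie in $\mathcal H$;
\item if $I$ is a random $\eps$-independent set and $(1+\eps)\mathbb E[\one_I]\in\mathcal H$, then $I$ encodes a satisfying assignment with probability at least $1-1/(10m)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In the network above, node distances and budgets are bounded below by positive constants, and lengths are bounded above. This gives $r$ and $R$. Put $C_M=1+\sum_{e,v}|M_{ev}|$ and
\begin{align*}
\Psi(d)={}&C_M\sum_{\text{pairs }\{l,l'\}}\bigl(1-d(l)-d(l')\bigr)\\
&-\sum_{e,v}M_{ev}\bigl(2d(l_v)-1\bigr).
\end{align*}
Let $\mathcal H=\{d:\Psi(d)\le2^{-p}\}$. It contains $\frac12\one_A$, where $\Psi$ vanishes. Pad the network to $n=2^{O(p)}$ links, with $n\ge10m$ so large that two conditions hold. The tolerance $\eps=1/n$ raises each detector budget by at most $\theta_e\tau/4$. Also, $\eps$ times the absolute sum of the coefficients of $\Psi$ is at most $2^{-p}$.

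A satisfying assignment extends to spins $s$ with $\|Ms\|_1\le2^{-4p}\le\tau/4$. Take a full set with spins $s$. Its complement is full and has spins $-s$. Both sets are independent by Lemma~\ref{lem:full}, and both have $\Psi\le2^{-4p}$. This proves 1).

Now let $I$ be $\eps$-independent. If it is not full, then $\Psi(\one_I)\ge1$. If it is full, Lemma~\ref{lem:full} gives $(Ms)_e\le2\tau$ for every $e$, and so
\[
\Psi(\one_I)=-\sum_e(Ms)_e\ge\|Ms\|_1-4\tau2^{2p}.
\]
Thus $\Psi(\one_I)\ge-4\cdot2^{-p}$ always. By Lemma~\ref{lem:pure}, $\Psi(\one_I)\ge1/2$ unless $I$ encodes a satisfying assignment. The hypothesis of 2) implies $\mathbb E[\Psi(\one_I)]\le2\cdot2^{-p}$. Hence the probability of failure is at most $12\cdot2^{-p}\le1/(10m)$.

The construction has $2^{O(p)}$ objects and $O(\log p)$ stages. Its numbers are given by explicit formulas whose terms and divisors have absolute value at most $2^{\mathrm{poly}(p)}$, with divisors at least $2^{-\mathrm{poly}(p)}$. So $\mathrm{poly}(p)$-bit arithmetic reaches the required accuracy, and the running time is $2^{O(p)}$.
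\end{proof}

\section{Complexity and Fractional Demands}\label{sec:cons}

\begin{proof}[Proof of Theorem~\ref{thm:nsc}]
For membership, take the graph of Lemma~\ref{lem:graph} with $\eps=1/n$. Guess, layer by layer, two paths whose sets partition $A$. A state has $O(\log^3n)$ bits, and an arc is checked by arithmetic on numbers of $O(\log n)$ bits.

For hardness, take an $\mathrm{NSC}^3$ machine and an input of length $n_0$. As in \cite{ms,allender}, write the Cook--Levin formula of the computation one time step after another. A configuration consists of the state, the work tape with its head, and the input head position in binary. The scanned input symbol is checked by clauses that go through the $n_0$ positions in turn. The resulting 3-CNF formula has $n_0^{O(1)}$ clauses and width $O(\log^3n_0)$. So Theorem~\ref{thm:embed} applies in polynomial time.

If the machine accepts, the network has a two-slot schedule. Conversely, suppose it has an $\eps$-tolerant fractional schedule of length at most $2(1+\eps)$. Add idle time to reach this length, and let $I$ be the set active at a uniformly random time. Then $(1+\eps)\mathbb E[\one_I]=\frac12\one_A\in\mathcal H$, so the formula is satisfiable.
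\end{proof}

By Theorem~\ref{thm:alg}, \textsc{Two-Slot} is not NP-hard unless all of NP can be solved in time $2^{O(\log^3n)}$. In the other direction, $w\le3m$ always holds. So by Theorem~\ref{thm:embed}, a polynomial algorithm for \textsc{Two-Slot} would solve 3-SAT in time $2^{O(m^{1/3})}$.

We turn to linear programs for fractional demands. Let $\mathrm{COR}(t)$ be the convex hull of the matrices $zz^{\mathsf T}$ with $z\in\{0,1\}^t$. We use the following theorem of Braun, Fiorini, Pokutta and Steurer \cite{bfps}. Suppose that a polyhedron contains $\mathrm{COR}(t)$ and that all its points $Y$ satisfy
\begin{equation}\label{eq:cor}
\langle2\operatorname{diag}(a)-aa^{\mathsf T},Y\rangle\le2\quad\text{for all }a\in\{0,1\}^t,
\end{equation}
where the brackets denote the entrywise inner product. Then every LP for it has size $2^{\Omega(t)}$.

\begin{theorem}\label{thm:lp}
Let $r,R$ be as in Theorem~\ref{thm:embed}. For every sufficiently small $\eps>0$ there is an $(r,R)$-line network with at most $1/\eps$ links such that every LP for a polyhedron $\mathcal K$ with
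\[
\mathcal C_0\subseteq\mathcal K\subseteq(1+\eps)\,\mathcal C_\eps
\]
has size $2^{\Omega(\log^3(1/\eps))}$.
\end{theorem}

\begin{proof}
Take variables $x_{ij}$ for $1\le i\le j\le t$. For each $i<j$ in turn, write three clauses expressing $x_{ij}=x_{ii}\wedge x_{jj}$. For $t\ge3$ this formula has $m=3\binom t2\ge t$ clauses and width at most $t+1$. Theorem~\ref{thm:embed} gives a network with $n=2^{O(t^{1/3})}$ links. Choose $t=\Theta(\log^3(1/\eps))$ so that $n\le1/\eps$. Then $\mathcal K\subseteq(1+1/n)\mathcal C_{1/n}$.

Let $\mathcal K'$ be the image of $\mathcal K\cap\mathcal H\cap\{d:d(l_0)=1\}$ under the map $Y_{ij}=Y_{ji}=d(l_{x_{ij}})$. An LP for $\mathcal K$ yields an LP for $\mathcal K'$ with one more inequality. By part 1) of Theorem~\ref{thm:embed}, $\mathcal K'$ contains $\mathrm{COR}(t)$.

Each point of $\mathcal K'$ is the image of $(1+1/n)\mathbb E[\one_I]\in\mathcal H$ for a random $(1/n)$-independent set $I$ with $\Pr[l_0\notin I]\le1/n$. By part 2), with probability at least $1-1/(5m)$ the set $I$ contains $l_0$ and encodes a satisfying assignment. The image of $\one_I$ is then some $zz^{\mathsf T}$, and the left side of \eqref{eq:cor} equals $1-(1-a^{\mathsf T}z)^2\le1$. For any other $I$, the left side is at most $t$. On $\mathcal K'$ it is therefore at most $(1+1/n)(1+t/(5m))\le2$. The theorem of \cite{bfps} completes the proof.
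\end{proof}

\section{Literature Review}\label{sec:review}

Goussevskaia, Oswald and Wattenhofer \cite{gow} introduced the reduction from Partition for geometric SINR scheduling. Tonoyan \cite{ton} gave one for linear power in certain metric spaces, and Xu, Cao and Li \cite{xcl} gave one in the plane. Our two detector links with a common receiver come from these reductions. Andrews and Dinitz \cite{ad} proved NP-hardness of capacity maximization with gadgets that use both dimensions of the plane.

For linear power, Fangh\"anel, Kesselheim and V\"ocking \cite{fkv} obtained schedules of length $O(\mathrm{OPT}+\log^2n)$, and constant approximations appear in \cite{ton,xcl}. Halld\'orsson and Tonoyan \cite{ht} studied how well conflict graphs approximate SINR constraints. These results keep the exact threshold and apply in the plane, but they lose at least a constant factor in the length. The cover inequalities used in \cite{xcl} follow Capone et al.\ \cite{capone}. We know of no earlier tight bound on the dependence on the SINR tolerance. Brise et al.\ \cite{brise} gave a quasi-polynomial algorithm on the line for a different problem, in which interference is a count of transmission ranges.

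Lemma~\ref{lem:exp} is a form of the exponential sums of Beylkin and Monz\'on \cite{bm}. Such sums are used for long-range spin chains \cite{cdv}. Achutha et al.\ \cite{akkk} use $O(\log^2(n/\eps))$ terms in quasi-polynomial algorithms for thermal states. Turning a dynamic program into a linear program is standard \cite{mrc}. Lemma~\ref{lem:array} applies the zero-forcing idea from antenna arrays to received powers. The connection between formulas of bounded width and nondeterministic time-space classes is due to Monien and Sudborough \cite{ms}; see also Allender et al.\ \cite{allender}. In those problems the width bound is imposed on the input, whereas here $\log^3n$ arises from the path-loss law.

By Theorem~\ref{thm:embed}, solving \textsc{Two-Slot} in time $2^{o(\log^3n)}$ would solve 3-SAT in time $2^{o(m)}$. We do not claim this as a time lower bound. A recent preprint \cite{eth} announces a refutation of the counting version of the Exponential Time Hypothesis, which would also refute the hypothesis itself. Our theorems hold either way.

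\section{Conclusions}\label{sec:end}

For line networks with bounded link lengths and node density, an SINR tolerance $\eps$ lets $O(\log^3(1/\eps))$ bits summarize the interference across any point. Under linear power control, suitable networks use all of these bits. This determines, up to the constant in the exponent, the worst-case dependence on $\eps$ of linear programs for the capacity region. It also identifies the complexity class of two-slot scheduling with tolerance $1/n$.

Two questions remain open. First, Section~\ref{sec:alg} also applies to uniform power, but our chains vary their powers through their lengths, so the hardness results need $\beta>0$. Second, we do not know the exact dependence on $\eps$ for networks in a strip of constant width.

\appendix

\subsection*{Proof of Lemma~\ref{lem:exp}}

For $x>0$, Poisson summation applied to $u\mapsto\exp(\kappa u-xe^u)$ gives
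\[
\sum_{q\in\mathbb Z}w_qe^{-t_qx}
=x^{-\kappa}\sum_{j\in\mathbb Z}\frac{\Gamma(\kappa+2\pi\mathrm ijb)}{\Gamma(\kappa)}\,x^{-2\pi\mathrm ijb}.
\]
By Stirling's formula, $|\Gamma(\kappa+\mathrm iy)|=O(e^{-|y|})$. So the right side is $(1+O(\delta))x^{-\kappa}$, uniformly in $x$. Since $Q_i=O(1)$, the claimed identity holds with the sum taken over all $q$.

Nodes are at least $1$ apart, so $Q_i^\pm(t)=O(1/(e^t-1))$. The terms with $t_q<\delta$ are $O(t_q^{\kappa-1}/b)$, and those with $t_q>1/\delta$ are $O(1/(bt_q))$. Both geometric series sum to $O(\delta)$. \hfill$\square$

\subsection*{Proof of Lemma~\ref{lem:interp}}

Let $y_1,\dots,y_K$ be the progression, with Lagrange polynomials $\pi_1,\dots,\pi_K$. Give $y_i$ the weight $\lambda(\pi_i)$. Then $\tilde\lambda(g)=\lambda(\hat g)$, where $\hat g$ is the interpolating polynomial of $g$. The bound on the norm follows from
\begin{align*}
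\sum_i\|\pi_i\|_\rho&\le\sum_i\frac{(4K)^{K-1}}{(i-1)!\,(K-i)!}\\
&=\frac{(8K)^{K-1}}{(K-1)!}\le(8e)^K\le22^K.
\end{align*}
Hermite's remainder formula is
\[
g(y)-\hat g(y)=\frac1{2\pi\mathrm i}\oint_{|z|=5\rho}\frac{g(z)}{z-y}\prod_i\frac{y-y_i}{z-y_i}\,dz .
\]
It gives $\|g-\hat g\|_\rho\le\frac54\,2^{-K}\|g\|_{5\rho}$, and hence the error bound. \hfill$\square$

\subsection*{Proof of Lemma~\ref{lem:array}}

In this proof, hidden constants depend only on $\kappa$. Let $\rho=1/20$, $k=7p$, $H=\lfloor p/(8L)\rfloor$ and $h=\lfloor H/40\rfloor$. Let $Y=\{j/H:j\in\mathbb Z,\ |j|\le4LH\}$. It has $\bar d+1$ points, where $\bar d=8LH\le p$. For $0\le a<h$ put $y_a=L+a/H$ and
\[
f_a(x)=\frac{G(x)}{G(y_a)}\Bigl(\frac{y_a}x\Bigr)^{2k}\prod_{y\in Y\setminus\{y_a\}}\frac{1-y/x}{1-y/y_a}.
\]
Then $f_a(y_a)=1$, and $f_a$ vanishes at the other nonzero points of $Y$. We have
\[
\prod_{y\ne y_a}|y_a-y|\ge\frac{\bar d!}{(2H)^{\bar d}}\ge(4L/e)^{\bar d}\ge y_a^{\bar d},
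\]
so the product of the denominators has absolute value at least $1$. Consequently,
\[
|f_a(x)|\le2^{\bar d-2k}\le2^{-13p}\quad\text{for real }|x|\ge4L.
\]
Moreover, $f_a(x)=G(x)\sum_{j=k}^{k+\bar d}f_{a,j}x^{-j-k}$, where
\[
\textstyle\sum_j|f_{a,j}|\le y_a^{2k+\kappa}(1+4L)^{\bar d}=L^{O(p)}.
\]

Put $P_a(t)=\sum_jf_{a,j}\binom{\kappa+j+k-1}{k}^{-1}t^j$. Define the functionals
\[
\nu_0^a=\lambda_{P_a},\qquad\mu_0^a(g)=(-1)^kg^{(k)}(a/H)/k!\,.
\]
Both vanish on polynomials of degree less than $k$. Since $a/H\le\rho/2$ and $\deg P_a\le8p$, both have $\rho$-norm at most some $\alpha=L^{O(p)}$. We also have
\[
\frac{(-1)^k}{k!}\frac{d^k}{dx^k}\frac{G(x)}{x^{j}}=\binom{\kappa+j+k-1}{k}\frac{G(x)}{x^{j+k}}.
\]
Apply $\nu_0^{a'}$ in $y$ and $\mu_0^a$ in $x$ to $G(i+x-y)$. By this identity and \eqref{eq:multi}, the result is $f_{a'}(i+a/H)$. For $i\ne0$, the argument is a nonzero point of $Y$ or has absolute value greater than $4L$. So the functionals satisfy part 1) with error $2^{-13p}$.

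Let $\mu^a$ and $\nu^a$ be the measures that Lemma~\ref{lem:interp} gives on the prescribed progressions. The function $G(i+x-y)$ is analytic and bounded by $2^\kappa$ for complex $|x|,|y|\le5\rho=1/4$. Replacing the two functionals one at a time therefore changes the result by at most $2^{\kappa+3-K}\alpha^2$. For some $K=O(p\log L)$ with $K\ge k$, this is at most $2^{-13p}$. The norms are at most $22^K\alpha=L^{O(p)}$. This proves part 1).

For part 2), note that the measures also vanish on polynomials of degree less than $k$. For real $|x|\ge2$, the function $y\mapsto G(x-y)$ is bounded by $1$ on the disc $|y|\le|x|/2$. Its Taylor remainder of order $k$ on $|y|\le\rho$ is thus at most $\sum_{j\ge k}(2\rho/|x|)^j\le|x|^{-k}$. Multiplying by the norm of the measure gives the claim. \hfill$\square$

\end{document}
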